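# Sharp Bounds for Instrumental Variables with Binary Outcomes: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the main identification result of Picchetti (2025, Theorem 3), which concerns potential treatments, potential outcomes and the Local Average Treatment Effect (LATE) under joint $c$-dependence of the instrument. That theorem is false as printed: its intervals for potential quantities are valid but not sharp, and its interval for the LATE can be empty in a correctly specified model. Under the same hypotheses, I derive the sharp identified set for each of these parameters in closed form. The proof consists of two elementary lemmas and a cross-multiplication, and it uses no outside result.

## 1 Introduction

The causal reading of an instrumental variables (IV) estimate depends on the instrument being as good as randomly assigned. Outside experiments this is open to doubt, so it is useful to know exactly which treatment effects remain possible when the instrument is mildly confounded.

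Picchetti (2025) poses this question for binary outcomes. The central identification result of that paper, Theorem 3, proposes sharp identified sets for potential quantities and for the LATE. Its other theorems are limit results for plug-in estimators, and I do not treat them here.

Theorem 3 cannot be proved as printed, and Section 5 gives a counterexample. I therefore prove it with corrected endpoints. No hypothesis is added, every parameter in the original statement is covered, and every value in each interval is attained. The validity of the printed bounds for potential quantities follows in a few lines.

The argument has three steps.

1. The assumptions amount to a lower and an upper limit on each of the four cell probabilities of $(Y(D(z)),D(z))$. No restriction links $z=0$ with $z=1$.
2. Filling the cells in a chosen order maximizes the probabilities of all initial segments of that order at once.
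3. Each endpoint, including those of the LATE, is reached by choosing a suitable order.

By comparison, the original proof derives six inequalities for each of two cells, combines them in six more, and appeals to Masten and Poirier (2018) for attainment. It does not check that the attaining distribution respects monotonicity and exclusion, and it contains no argument for the LATE. Here one construction handles all the parameters.

**Related Literature:** Three lines of work are relevant. The first is sensitivity analysis under $c$-dependence, introduced by Masten and Poirier (2018), whose Proposition 5 gives sharp bounds for a single binary potential outcome. Masten, Poirier and Ren (2025) show that bounds on a whole distribution function are attained simultaneously. Neither result imposes IV monotonicity or exclusion. The closest later paper is Picchetti (2026), which allows for defiers. It observes that the extremes of the numerator and denominator of the LATE need not be attained together, and its Proposition 5 claims sharpness only at $c=0$. I know of no earlier closed form for the sharp LATE bounds in the present model with $c>0$.

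The second line computes sensitivity bounds by optimization. Zhao, Small and Bhattacharya (2019) and Sheng and Torgovitsky (2026) bound ratios by linear-fractional programming. Diegert, Masten and Poirier (2026) and Duarte (2026) study other relaxations of the IV model.

The third line supplies the ideas behind my two lemmas. Building response types from cell probabilities is familiar for independent instruments (Balke and Pearl, 1997; Kitagawa, 2015). Comparing a potential quantity with the realized one follows Manski (1997). The filling rule is the greedy rule of Dantzig (1957), and Lemma 2 is a known property of probability intervals (de Campos, Huete and Moral, 1994), which I reprove. What I add is the reduction in step 1 and the treatment of the ratio in step 3.

**Outline of the paper:** Section 2 sets up the model. Section 3 states the theorem and compares it with the original. Section 4 draws the consequences for breakdown analysis, Section 5 gives the counterexample and Section 6 concludes. Appendix A proves the results and Appendix B proves the two lemmas.

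## 2 Framework

The instrument $Z$, the potential treatments $D(z)$ and the potential outcomes $Y(d,z)$ are binary. The data reveal the distribution of $(Y,D,Z,X)$, where $D=D(Z)$, $Y=Y(D,Z)$ and $X$ collects the covariates. Write $p_{z|x}=\mathbb P(Z=z\mid X=x)$ and fix $c\ge0$. The following conditions are imposed for all $z,z'\in\{0,1\}$ and all $x$ in the support of $X$.

**Assumption 1 (support):** $p_{z|x}>0$, and each of $D(z)$ and $Y(D(z),z)$ takes both values with positive probability given $Z=z'$ and $X=x$.

**Assumption 2 (monotonicity):** $D(1)\ge D(0)$.

**Assumption 3 (exclusion):** $Y(D(z),z)=Y(D(z))$.

Let $W(z)=(Y(D(z)),D(z))$ and $W=(Y,D)=W(Z)$. These take values in $\mathcal W=\{00,10,01,11\}$, where the *cell* $yd$ stands for the pair $(y,d)$.

**Assumption 4 (joint $c$-dependence):** For every cell $w$ with $\mathbb P(W(z)=w\mid X=x)>0$,
$$\left|\mathbb P(Z=1\mid W(z)=w,X=x)-p_{1|x}\right|\le c.$$

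**Assumption 5:** $X$ has finite support and $c<\min\{p_{0|x},p_{1|x}\}$.

In the numbering of Picchetti (2025), these are Assumptions 1–3, 9, 7 and the first half of 8, read with $c_1=c_2=c$. The second half of Assumption 8 is a relevance condition, and I need only a consequence of it (see Section 3.3). Random sampling plays no role in identification.

Call a distribution of $(Y(0),Y(1),D(0),D(1),Z,X)$ a *compatible model* if it satisfies Assumptions 1–4 and reproduces the observed distribution. The *sharp identified set* of a parameter is the set of its values over compatible models. Compatibility restricts each covariate value separately. Except in Section 4, I therefore condition on $X=x$ throughout and drop $x$ from the notation.

For a function $f$ on $\mathcal W$ and a set $A\subseteq\mathcal W$, write $f(A)=\sum_{w\in A}f(w)$. Define
$$\pi_z(w)=\mathbb P(W(z)=w),\qquad \Delta=\pi_1-\pi_0,\qquad A_D=\{01,11\},\qquad A_Y=\{10,11\}.$$
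The potential quantities are $\tau_{D(z)}=\pi_z(A_D)$ and $\tau_{Y(D(z))}=\pi_z(A_Y)$. The first-stage is $\tau_D=\Delta(A_D)$ and the reduced form is $\tau_Y=\Delta(A_Y)$.

Since $Y(D(1))-Y(D(0))=(Y(1)-Y(0))(D(1)-D(0))$, monotonicity gives $|\tau_Y|\le\tau_D$. When $\tau_D>0$, it also gives
$$\tau:=\mathbb E[Y(1)-Y(0)\mid D(1)>D(0)]=\tau_Y/\tau_D .$$

## 3 Partial Identification under Joint $c$-dependence

### 3.1 Potential Quantities, First-Stage and Reduced Form

Let $m_z(w)=\mathbb P(W=w,Z=z)$, and let $m=m_0+m_1$ be the distribution of $W$. Both are observed. Define lower and upper limits for each cell $w=yd$ by
$$
\big(\ell_z(w),\,u_z(w)\big)=
\begin{cases}
\left(\max\left\{\dfrac{m_z(w)}{p_z+c},\,m(w)\right\},\ \dfrac{m_z(w)}{p_z-c}\right)&\text{if } d=z,\\[3ex]
\left(\dfrac{m_z(w)}{p_z+c},\ \min\left\{\dfrac{m_z(w)}{p_z-c},\,m(w)\right\}\right)&\text{if } d\ne z.
\end{cases}\tag{1}
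$$
The fractions come from $c$-dependence. The truncation at $m(w)$ comes from monotonicity and exclusion.

An event can be bounded directly or through its complement, which leads to
$$L_z(A)=\max\{\ell_z(A),\,1-u_z(A^c)\},\qquad U_z(A)=\min\{u_z(A),\,1-\ell_z(A^c)\}.\tag{2}$$
Set
$$\Delta^{LB}(A)=L_1(A)-U_0(A),\qquad \Delta^{UB}(A)=U_1(A)-L_0(A).$$
For $Q\in\{Y,D\}$, let $\tau_Q^{LB}=\Delta^{LB}(A_Q)$ and $\tau_Q^{UB}=\Delta^{UB}(A_Q)$.

### 3.2 Local Average Treatment Effect

The events $A_Y$ and $A_D$ overlap without being nested, so $\tau_Y$ and $\tau_D$ need not reach their extremes in the same model. The remedy is to pair $\tau_Y$ with one of the nonnegative quantities
$$a:=\tau_D-\tau_Y=\Delta(01)-\Delta(10),\qquad b:=\tau_D+\tau_Y=\Delta(11)-\Delta(00),\tag{3}$$
where the last equality uses $\Delta(\mathcal W)=0$. Each involves one cell inside $A_Y$ and one outside it, and these can be placed at opposite ends of an order. Define
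$$
\begin{aligned}
a^{LB}&=\Delta^{LB}(01)-\Delta^{UB}(10),&\qquad a^{UB}&=\Delta^{UB}(01)-\Delta^{LB}(10),\\
b^{LB}&=\Delta^{LB}(11)-\Delta^{UB}(00),& b^{UB}&=\Delta^{UB}(11)-\Delta^{LB}(00).
\end{aligned}
$$

**Theorem 1.** *Let Assumptions 1–5 hold.*

*(i) For every $A\subseteq\mathcal W$, the sharp identified set for $\pi_z(A)$ is $[L_z(A),U_z(A)]$, and that for $\Delta(A)$ is $[\Delta^{LB}(A),\Delta^{UB}(A)]$. The choices $A=A_D$ and $A=A_Y$ give the potential quantities, the first-stage and the reduced form.*

*(ii) If $\tau_D^{LB}>0$, the sharp identified set for the LATE is $[\tau^{LB},\tau^{UB}]$, where*
$$
\tau^{LB}=\begin{cases}\dfrac{\tau_Y^{LB}}{a^{UB}+\tau_Y^{LB}}&\text{if }\tau_Y^{LB}\ge0,\\[3ex]\dfrac{\tau_Y^{LB}}{b^{LB}-\tau_Y^{LB}}&\text{if }\tau_Y^{LB}<0,\end{cases}
\qquad
\tau^{UB}=\begin{cases}\dfrac{\tau_Y^{UB}}{a^{LB}+\tau_Y^{UB}}&\text{if }\tau_Y^{UB}>0,\\[3ex]\dfrac{\tau_Y^{UB}}{b^{UB}-\tau_Y^{UB}}&\text{if }\tau_Y^{UB}\le0.\end{cases}
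\tag{4}
$$

### 3.3 Comparison with the Original Bounds

For $Q\in\{Y,D\}$, put $M=m_z(A_Q)=\mathbb P(Q=1\mid Z=z)\,p_z$. The endpoints printed in Theorem 3 of Picchetti (2025) for $\pi_z(A_Q)$ are
$$\tilde L_{Q,z}=\max\left\{\frac{M}{p_z+c},\frac{M-2c}{p_z-c},M\right\},\qquad \tilde U_{Q,z}=\min\left\{\frac{M}{p_z-c},\frac{M+2c}{p_z+c},M+1-p_z\right\}.$$
The printed interval for the LATE is
$$\left[\frac{\tilde L_{Y,1}-\tilde U_{Y,0}}{\tilde U_{D,1}-\tilde L_{D,0}},\ \frac{\tilde U_{Y,1}-\tilde L_{Y,0}}{\tilde L_{D,1}-\tilde U_{D,0}}\right].\tag{5}$$
Under Assumption 5, the single-variable bounds of Masten and Poirier (2018) read
$$L^\circ_{Q,z}=\max\left\{\frac{M}{p_z+c},\frac{M-c}{p_z-c}\right\},\qquad U^\circ_{Q,z}=\min\left\{\frac{M}{p_z-c},\frac{M+c}{p_z+c}\right\}.$$

**Proposition 1.** *Under Assumptions 1–5,*
$$[L_z(A_Q),U_z(A_Q)]\subseteq[L^\circ_{Q,z},U^\circ_{Q,z}]\subseteq[\tilde L_{Q,z},\tilde U_{Q,z}].$$
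*The first inclusion is an equality if $\mathbb P(Z=d\mid W=yd)\ge p_d+c$ for every cell $yd$ of positive probability.*

The printed bounds for potential quantities are thus always valid. It follows that (5) is valid when $\tilde L_{Y,1}\ge\tilde U_{Y,0}$ and $\tilde L_{D,1}>\tilde U_{D,0}$.

The relevance condition in the original Assumption 8 is $L^\circ_{D,1}>U^\circ_{D,0}$. By the first inclusion it implies $\tau_D^{LB}>0$. Hence both parts of Theorem 1 apply whenever the hypotheses of the original theorem hold.

## 4 Breakdown Analysis

Breakdown analysis concerns the unconditional LATE, $\mathbb E[\tau_Y(X)]/\mathbb E[\tau_D(X)]$. The orders that attain (4) can be used at every $x$, so the result aggregates. Let a bar denote the average of a conditional quantity over $X$.

**Proposition 2.** *Let Assumptions 1–5 hold and let $\bar\tau_D^{LB}>0$. The sharp identified set for the unconditional LATE is given by (4), with the bounds on $\tau_Y$, $a$ and $b$ replaced by their averages.*

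Clearing denominators shows that, at such a value of $c$, the unconditional LATE is at least $\mu$ in every compatible model if and only if
$$(1-\mu)\,\bar\tau_Y^{LB}\ge\mu\,\bar a^{UB}\quad\text{when }0\le\mu<1,\qquad (1+\mu)\,\bar\tau_Y^{LB}\ge\mu\,\bar b^{LB}\quad\text{when }-1<\mu<0 .$$
Membership in the robust region is therefore decided by one explicit inequality.

## 5 Numerical Illustration

Take no covariates and $c=1/10$. Let $Z$ be a fair coin, independent of all potential quantities. The population consists of:

- never-takers with $Y(0)=0$ (34%) and with $Y(0)=1$ (6%);
- always-takers with $Y(1)=0$ (18%) and with $Y(1)=1$ (6%);
- compliers with $Y(0)=Y(1)=0$ (12%) and with $Y(0)=1$, $Y(1)=0$ (24%).

The LATE is $-2/3$. Assumptions 1–5 hold, and so does the original relevance condition, since $L^\circ_{D,1}=0.5>0.3=U^\circ_{D,0}$. In percentage points, the data and the limits (1) are as follows.

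| Cell $yd$ | $00$ | $10$ | $01$ | $11$ |
|---|---|---|---|---|
| Distribution of $W$ given $Z=0$ | 46 | 30 | 18 | 6 |
| Distribution of $W$ given $Z=1$ | 34 | 6 | 54 | 6 |
| $[\ell_0,u_0]$ | [40, 57.5] | [25, 37.5] | [15, 22.5] | [5, 6] |
| $[\ell_1,u_1]$ | [85/3, 40] | [5, 7.5] | [45, 67.5] | [6, 7.5] |

They give $\tau_Y^{LB}=-0.325$, $\tau_Y^{UB}=-0.15$, $b^{LB}=0$ and $b^{UB}=7/24$. The two theorems compare as follows.

| Parameter | Printed lower bound | Printed upper bound | Sharp set |
|---|---|---|---|
| $\tau_{D(1)}$ | 0.5 | 0.75 | $[0.525,\ 2/3]$ |
| $\tau_{D(0)}$ | 0.2 | 0.3 | $[0.2,\ 0.285]$ |
| $\tau_{Y(D(1))}$ | 0.1 | 0.15 | $[0.11,\ 0.15]$ |
| $\tau_{Y(D(0))}$ | 0.3 | 0.45 | $[0.3,\ 0.435]$ |
| $\tau$ | $-7/11$ | $-3/4$ | $[-1,\ -18/53]$ |

Both claims of the printed theorem can be refuted without using Theorem 1. For the LATE, we have $-3/4<-2/3<-7/11$, so the true value violates both printed bounds.

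For potential quantities, recode the outcome as $1-Y$. The valid bound $\tau_{Y(D(1))}\le0.15$ shows that the recoded mean is at least $0.85$. Its printed lower bound is $11/15<0.85$, which is therefore not attained.

The recoded example also shows that the correction can change a conclusion. There (5) equals $[-4/33,\,61/30]$ and contains zero, while the sharp set is $[18/53,\,1]$.

## 6 Conclusion

Joint $c$-dependence, monotonicity and exclusion reduce to separate cellwise limits on two distributions over four points. Filling the cells in order then yields the sharp identified sets for potential quantities and the LATE. Inference on the corrected bounds is left for future work.

## Appendix A

### Proof of Theorem 1

Let
$$\Pi_z=\{\pi\in\mathbb R^{\mathcal W}:\ \ell_z\le\pi\le u_z,\ \pi(\mathcal W)=1\}.$$
By Lemma 1 in Appendix B, $(\pi_0,\pi_1)$ ranges exactly over the convex set $\Pi_0\times\Pi_1$. This set is nonempty because the true model is compatible. Each parameter is continuous on it (for the LATE, because $\tau_D\ge\tau_D^{LB}>0$), so each identified set is an interval. It remains to find its endpoints.

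Given an order of the four cells, apply Lemma 2 to $\Pi_1$ with that order and to $\Pi_0$ with the reverse order. This yields a compatible model in which
$$\Delta(A)=\Delta^{UB}(A)\ \text{ for initial segments }A,\qquad \Delta(A)=\Delta^{LB}(A)\ \text{ for final segments }A.\tag{6}$$

*Part (i).* The bounds hold by Lemma 2. Every $A$ is an initial segment of one order and a final segment of another, so all of them are attained.

*Part (ii).* Write $t=\tau_Y^{LB}$. By (3) and part (i), every compatible model has
$$\tau_Y\ge t,\qquad 0\le a\le a^{UB},\qquad b\ge b^{LB}.$$

Suppose $t\ge0$. By (6), the order $(01,00,11,10)$ gives a model with $\tau_Y=t$ and $a=a^{UB}$. Its first-stage is $a^{UB}+t>0$ and its LATE is $\tau^{LB}$. Any compatible model satisfies $\tau_Y\,a^{UB}\ge t\,a^{UB}\ge t\,a$, and cross-multiplication gives
$$\tau=\frac{\tau_Y}{a+\tau_Y}\ge\frac{t}{a^{UB}+t}=\tau^{LB}.$$

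Suppose $t<0$. The order $(00,01,10,11)$ gives a model with $\tau_Y=t$ and $b=b^{LB}$. Hence $b^{LB}\ge0$, and the LATE of this model is $\tau^{LB}$. Any compatible model satisfies $\tau_Y\,b^{LB}\ge t\,b^{LB}\ge t\,b$, so
$$\tau=\frac{\tau_Y}{b-\tau_Y}\ge\frac{t}{b^{LB}-t}=\tau^{LB}.$$

For the upper endpoint, recode the outcome as $1-Y$. This exchanges the cells $0d$ and $1d$, and so turns $(\tau,\tau_Y^{LB},a^{UB},b^{LB})$ into $(-\tau,-\tau_Y^{UB},b^{UB},a^{LB})$. The result just proved then says that the minimum of $-\tau$ is $-\tau^{UB}$. ∎

### Proof of Proposition 1

By (1), $\ell_z\ge m_z/(p_z+c)$ and $u_z\le m_z/(p_z-c)$. Substituting in (2), with $m_z(A_Q^c)=p_z-M$, gives the first inclusion.

The stated condition says that $m_d(yd)\ge(p_d+c)\,m(yd)$, or equivalently that $m_{1-d}(yd)\le(p_{1-d}-c)\,m(yd)$. The truncations in (1) then have no effect, and the first inclusion is an equality.

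The second inclusion follows from $c\le 2c$ and from $p_z+c<1$, which gives
$$\frac{M}{p_z+c}\ge M,\qquad \frac{M+c}{p_z+c}=1-\frac{p_z-M}{p_z+c}\le M+1-p_z.\qquad ∎$$

### Proof of Proposition 2

A compatible model may be chosen separately at each $x$, so the averaged pairs $(\bar\pi_0,\bar\pi_1)$ form a convex set. The identities (3), the inequalities $a,b\ge0$ and the bounds on $\Delta$ are preserved by averaging. So is (6), when the same order is used at every $x$. The proof of Theorem 1(ii) uses nothing else, and hence applies to the averages. ∎

## Appendix B

The first lemma turns the assumptions into limits on cells.

**Lemma 1.** *Under Assumptions 1–5, a pair $(\pi_0,\pi_1)$ arises from a compatible model if and only if it belongs to $\Pi_0\times\Pi_1$.*

**Proof.** *Necessity.* We have $\mathbb P(W(z)=w,Z=z)=m_z(w)$. Since $Z$ is binary, Assumption 4 is therefore equivalent to
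$$(p_z-c)\,\pi_z(w)\le m_z(w)\le(p_z+c)\,\pi_z(w)\quad\text{for all }z\text{ and }w.\tag{7}$$
By Assumptions 2 and 3, $W(z)$ differs from $W$ only for compliers with $Z=1-z$. These units have $D=1-z$ and $D(z)=z$. Passing from $W$ to $W(z)$ thus moves mass only from cells with $d\ne z$ to cells with $d=z$:
$$\pi_z(yd)\ge m(yd)\ \text{ if }d=z,\qquad \pi_z(yd)\le m(yd)\ \text{ if }d\ne z.\tag{8}$$
Together, (7) and (8) say exactly that $\ell_z\le\pi_z\le u_z$.

*Sufficiency.* Take $(\pi_0,\pi_1)\in\Pi_0\times\Pi_1$. Start from a continuum of units whose $(W,Z)$ has the observed distribution. For each $z$, proceed as follows among the units with $Z=1-z$.

From each cell $w$ with $d\ne z$, select a mass $m(w)-\pi_z(w)$ of units. This amount is nonnegative by (8). It is at most the available mass $m_{1-z}(w)$, because (7) and $p_z+c<1$ give $\pi_z\ge m_z$. Make the selected units compliers, with $Y(1-z)=Y$.

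Since $\pi_z$ and $m$ both sum to one, the selected mass equals $\sum_{y}[\pi_z(yz)-m(yz)]$, and both terms are nonnegative by (8). For each $y$, assign $Y(z)=y$ to a mass $\pi_z(yz)-m(yz)$ of the selected units.

The steps for $z=0$ and $z=1$ involve disjoint sets of units, so they do not conflict. Give every unselected unit $D(0)=D(1)=D$ and $Y(0)=Y(1)=Y$.

The resulting model satisfies Assumptions 2 and 3. Every selected unit has $D=Z$, so $W(Z)=W$ for all units and the data are reproduced. By construction $W(z)$ has distribution $\pi_z$, and Assumption 4 follows from (7).

Assumption 1 for $z'=z$ is a property of the data. It carries over to $z'=1-z$ because, whenever $m_z(w)>0$,
$$\mathbb P(W(z)=w,Z=1-z)=\pi_z(w)-m_z(w)\ge(1-p_z-c)\,\pi_z(w)>0.\qquad ∎$$

The second lemma is the filling rule.

**Lemma 2.** *Let $\Pi_z$ be nonempty. Every $\pi\in\Pi_z$ satisfies $L_z(A)\le\pi(A)\le U_z(A)$ for all $A$. For any order of the cells, a single $\pi\in\Pi_z$ attains $U_z$ on every initial segment and $L_z$ on every final segment.*

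**Proof.** The inequalities follow from $\ell_z\le\pi\le u_z$ and $\pi(A)=1-\pi(A^c)$.

Nonemptiness gives $\ell_z\le u_z$ and $\ell_z(\mathcal W)\le1\le u_z(\mathcal W)$. Start at $\pi=\ell_z$ and raise the cells to their upper limits one at a time, in the given order, stopping at the moment the total mass is one.

For an initial segment $A$, either every cell in $A$ has reached its upper limit or every cell outside $A$ is still at its lower limit. So $\pi(A)$ equals one of its two upper bounds, $u_z(A)$ or $1-\ell_z(A^c)$, and hence equals their minimum $U_z(A)$. Taking complements gives $\pi(A^c)=1-U_z(A)=L_z(A^c)$. ∎
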